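\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\mcd}{\operatorname{mcd}}
\newcommand{\ifrag}{\operatorname{ifrag}}

\title{The Observer--Fragmentation--Exposure Frontier\\
\large A short proof by substitutable zero sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuriyama proved that, for a family $R_{m,q}$ of finite languages, observer
size, residual fragmentation, and characteristic-data cost have a Pareto
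frontier of exactly two points.  We give a short self-contained proof for all
$m,q\ge2$ and for both fragmentation measures.  The original analysis of parse
shapes and sample graphs is replaced by one lemma: the functions in an explicit
vector space all have substitutable zero sets.  A characteristic sample needs
at least as many words as this space has dimensions, and one explicit sample
meets the bound.

The lower bound obtained in this way holds for every set-driven learner with
characteristic samples for the substitutable subsets of the target.  The same
method recovers the spanning-tree description of minimum samples and the exact
MCFG costs $2r[1+r(k-1)]$ and $2rk^r$.
\end{abstract}

\section{Introduction}

A lower bound on characteristic data must show that a small sample leaves some
target word ungenerated.  One way to do this is to follow every derivation of
the hypothesis grammar.  We start from a different question:
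\[
 \boxed{\text{Which smaller languages could have produced the same sample?}}
\]
A sound learner stays inside every substitutable language containing its
sample.  It is therefore enough to exhibit one such language properly contained
in the target.

We apply this to the observer--fragmentation--exposure theorem of Kuriyama
\cite[Theorems~3.18 and~3.20]{KuriyamaOFE}.  It states that the Pareto-minimal
resource profiles of safe observers for $R_{m,q}$ are
\[
 \bigl(qm,\ m,\ 4(m^2+2qm-m)\bigr)
 \quad\text{and}\quad
 \bigl(q(m+1),\ 1,\ 4(m^2+qm+q-1)\bigr).
\]
The main work is to find the third coordinate for an arbitrary safe observer.
The original proof tabulates all factor distributions and conflicts, proves
that one parse shape is rigid, tracks the other through a sample graph, and
combines these facts in a case analysis of complete derivations
\cite[Lemmas~3.1 and~3.10--3.12]{KuriyamaOFE}.

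Our proof uses none of those four lemmas.  When two suffixes $c,d$ have the
same observer value, the learner infers $pc$ from $pd$, $p'd$, and $p'c$.  We
read this inference as a linear equation
\[
 f(pc)=f(pd)-f(p'd)+f(p'c)
\]
for a function $f$ on the target.  The zero set of every solution is
substitutable (Lemma~\ref{lem:zero}).  The solution $f=0$ gives a test for
safety, and the nonzero solutions give the exact lower bound on samples.  Only
one derivation has to be written down, for the upper bound.

Sections~\ref{sec:setting} and~\ref{sec:cfg} contain the whole proof, including
soundness of the learner.  Section~\ref{sec:consequences} and
Appendix~\ref{app:mcfg} give further consequences that the proof does not need.

\subsection*{Relation to prior work and scope}

The setting is Gold's identification from positive data \cite{Gold1967}.
Ruling out a sample by an intermediate language is the idea behind Angluin's
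tell-tale sets \cite{Angluin1980}.  Kuriyama applies it to a different family,
by deleting one word from the target, in \cite[Proposition~6.4]{KuriyamaCFG}.
Soundness of substitution-based learners goes back to Clark and Eyraud
\cite{ClarkEyraud2007} and Yoshinaka \cite{Yoshinaka2008}; for finite typings
see \cite[Theorem~4.2]{KuriyamaCFG}.

Bounding a generating set from below by a dimension is a standard method in
weak saturation and bootstrap percolation.  See Kalai \cite{Kalai1985} and
Balogh, Bollob\'as, Morris, and Riordan \cite[Lemma~3]{BBMR2012}, whose setting
includes completing the fourth corner of a rectangle.  The formulation by
vanishing functions appears in \cite{BBLN}.  Kuriyama also uses an affine
dimension bound, for the MCFG family \cite[Section~5]{KuriyamaOFE}.

The languages, the learners, the frontier, and the cost formulas are due to
\cite{KuriyamaOFE}.  So are the short counting argument and, with a small
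change, the two observers in Section~\ref{subsec:size}.  Our optimal sample is
built from the double stars of Appendix~A of that paper.  The contribution here
is the zero-set lemma, the proof it yields, and the resulting independence of
the frontier from the learner.  We do not treat the separate results of
\cite{KuriyamaOFE} on transition fragmentation, low-rank locking, ordered
scheduling, or width--anchor profiles.

\section{Reconstruction setting and the dimension bound}
\label{sec:setting}

\subsection{Observers, samples, and the CFG learner}

The \emph{distribution} of $x\in\Sigma^+$ in $L\subseteq\Sigma^*$ is its set of
\emph{contexts}, $\D_L(x):=\{(u,v):uxv\in L\}$.  An \emph{observer} is a
morphism $h$ from $\Sigma^*$ to a finite monoid.  We say that $L$ is
\emph{$h$-substitutable}, or that $h$ is \emph{safe} for $L$, if any two
nonempty words with the same $h$-value and a common context in $L$ have the
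same distribution in $L$.

A nonempty word is \emph{internal} if it has a context other than
$(\eps,\eps)$.  Group the internal words into classes according to their
distributions.  The \emph{internal-live fragmentation} $\ifrag_h(L)$ is the
largest number of values that $h$ takes on one class.

A \emph{set-driven operator} $\A$ maps each finite set $K$ of words to a
grammar, whose language we denote by $\Lang(\A(K))$.  A finite $C\subseteq L$
is a \emph{characteristic sample} of $L$ for $\A$ if $\Lang(\A(K))=L$ for every
finite $K$ with $C\subseteq K\subseteq L$.

The grammar $\B_h(K)$ of \cite{KuriyamaOFE} has a start symbol $\widehat S$ and
a state $[x:u,v]$ for each factorization $uxv\in K$ with $x\ne\eps$.  It
contains each of the following rules whenever the states involved exist:
\[
\begin{array}{lll}
\text{(R1)}&[xy:u,v]\to[x:u,yv]\,[y:ux,v],\\
\text{(R2)}&[x:u,v]\to[x:u',v'],\\
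\text{(R3)}&[x:u,v]\to[y:u,v]&\text{if }h(x)=h(y),\\
\text{(R4)}&[a:u,v]\to a&\text{if }a\in\Sigma,\\
\text{(R5)}&\widehat S\to[w:\eps,\eps].
\end{array}
\]
By (R1) and (R4), every state $[x:u,v]$ derives $x$.  In particular every
nonempty sample word is generated.  The cost $\cd_h(L)$ is the minimum of
$\sum_{w\in C}(|w|+1)$ over the characteristic samples $C$ of $L$ for $\B_h$.

\subsection{Two standard principles}

\begin{lemma}[Soundness]
\label{lem:sound}
If $K\subseteq L$ is finite and $L$ is $h$-substitutable, then
$\Lang(\B_h(K))\subseteq L$.
\end{lemma}

\begin{proof}
Read a sentential form as a word by replacing each state $[x:u,v]$ with $x$.
After the initial step (R5), this word lies in $K\subseteq L$.  Rules (R1),
(R2), and (R4) do not change it.  Rule (R3) replaces a factor $x$ by $y$, where
$h(x)=h(y)$ and $uxv,uyv\in K$.  Then $\D_L(x)=\D_L(y)$, so the word stays
in~$L$.
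\end{proof}

\begin{lemma}[Dimension bound]
\label{lem:dim}
Let $V$ be a vector space of functions $L\to\Q$.  Suppose that
$\Lang(\A(K))\subseteq f^{-1}(0)$ whenever $f\in V$ vanishes on a finite set
$K\subseteq L$.  Then every characteristic sample $C$ of $L$ for $\A$ has
$|C|\ge\dim V$.
\end{lemma}

\begin{proof}
If $f\in V$ vanishes on $C$, it vanishes on $\Lang(\A(C))=L$.  Hence the
restriction map $V\to\Q^C$ is injective.
\end{proof}

\section{Exact CFG tradeoff from zero sets}
\label{sec:cfg}

\subsection{The family and its forced separations}

Let $m,q\ge2$.  The indices $s,t$ range over $\{0,\ldots,q-1\}$ and $i,j$ over
$\{0,\ldots,m-1\}$.  The alphabet is the disjoint union of $P=\{p_s\}$,
$A=\{a_i\}$, and $Z=\{z_{s,i}\}$.  Put
\[
 F:=AA,\qquad Y:=\{a_iz_{s,i}\},\qquad W:=\{p_sa_iz_{s,i}\},\qquad
 R=R_{m,q}:=PF\cup W,
\]
and write $\kappa_h:=|h(F)|$.

Each word of $R$ has three letters; the first two form a word of $PA$ and the
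last two a word of $F\cup Y$.  Each letter of $Z$ occurs exactly once in the
whole of $R$.  Each word of $F$ has distribution $P\times\{\eps\}$, so
$\ifrag_h(R)\ge\kappa_h$.

\begin{lemma}[Forced separations]
\label{lem:sep}
Every safe observer $h$ for $R$ satisfies
\begin{equation}
 h\text{ is injective on }PA
 \qquad\text{and}\qquad
 h(F)\cap h(Y)=\varnothing.
 \tag{S}\label{eq:S}
\end{equation}
\end{lemma}

\begin{proof}
All words of $PA$ share the context $(\eps,a_0)$, but only $p_sa_i$ has the
context $(\eps,z_{s,i})$.  A word $c\in F$ shares $(p_s,\eps)$ with
$a_iz_{s,i}$, but of these two only $c$ has the context $(p_t,\eps)$ for
$t\ne s$.
\end{proof}

Since $h$ is a morphism, \eqref{eq:S} also makes it injective on $P$ and
injective on $A$.

\subsection{Substitutable zero sets}

Let $V_h$ be the vector space of functions $f:R\to\Q$ such that
\begin{equation}
\label{eq:V}
 f(pc)-f(pd)\text{ is independent of }p\in P
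 \quad\text{whenever }c,d\in F\text{ and }h(c)=h(d).
\end{equation}

\begin{lemma}[Zero-set lemma]
\label{lem:zero}
If $h$ satisfies \eqref{eq:S}, then $f^{-1}(0)$ is $h$-substitutable for every
$f\in V_h$.  In particular, taking $f=0$, the observer $h$ is safe for $R$.
\end{lemma}

\begin{proof}
Put $L=f^{-1}(0)\subseteq R$.  Let $x\ne y$ be nonempty words with $h(x)=h(y)$
and $uxv,uyv\in L$, so that $|x|=|y|$.  We must show $\D_L(x)=\D_L(y)$.

If $v\ne\eps$, deleting the last letter of $uxv$ and of $uyv$ leaves distinct
words of $PA$ with the same $h$-value, contrary to \eqref{eq:S}.  So $v=\eps$.
If also $u=\eps$, both distributions are $\{(\eps,\eps)\}$.

Otherwise, deleting the first letter of $ux$ and of $uy$ leaves two words of
$F\cup Y$ with the same $h$-value.  By \eqref{eq:S}, both lie in $Y$ or both
lie in $F$.  In the first case $x$ and $y$ each contain a letter of $Z$, so
$(u,\eps)$ is the only context of each.  In the second case $x,y\in F$, since
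they cannot be distinct letters of $A$ with the same $h$-value.  Then $u\in P$
and $f(ux)=f(uy)=0$, so \eqref{eq:V} gives $f(px)=f(py)$ for all $p\in P$.
All contexts of $x$ and $y$ have the form $(p,\eps)$, hence
$\D_L(x)=\D_L(y)$.
\end{proof}

\subsection{Characteristic-data cost as a dimension}

\begin{theorem}[Exact sample cost]
\label{thm:cost}
For every safe observer $h$ of $R$,
\[
 \boxed{\cd_h(R)=4\dim V_h=4\bigl(qm+m^2+(q-1)\kappa_h\bigr).}
\]
\end{theorem}

\begin{proof}
Choose one representative in each fiber of $h|_F$, and let $\bar c$ denote the
representative of the fiber of $c\in F$.  The sample
\[
 C_h:=W\ \cup\ p_0F\ \cup\ \{p\bar c:p\in P\setminus\{p_0\},\ c\in F\}
\]
has $qm+m^2+(q-1)\kappa_h$ words.

Let $C_h\subseteq K\subseteq R$.  Then $\B_h(K)$ generates the sampled words of
$W$.  It also generates each $pc\in PF$, starting with (R5), (R1), (R2), and
(R3):
\begin{align*}
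 \widehat S\Rightarrow[p\bar c:\eps,\eps]
 &\Rightarrow[p:\eps,\bar c]\,[\bar c:p,\eps]
  \Rightarrow[p:\eps,\bar c]\,[\bar c:p_0,\eps]\\
 &\Rightarrow[p:\eps,\bar c]\,[c:p_0,\eps]\Rightarrow^*pc.
\end{align*}
By Lemma~\ref{lem:sound} it generates nothing outside $R$.  Thus $C_h$ is
characteristic.

Every function $g:C_h\to\Q$ extends to a member $f$ of $V_h$: put $f=g$ on $W$
and
\[
 f(pc):=g(p\bar c)-g(p_0\bar c)+g(p_0c).
\]
Indeed, this equals $g(pc)$ when $p=p_0$ or $c=\bar c$, and it gives
$f(pc)-f(pd)=g(p_0c)-g(p_0d)$ when $\bar c=\bar d$.  Hence
$\dim V_h\ge|C_h|$.

By Lemmas~\ref{lem:sep} and~\ref{lem:zero}, the zero set of each member of
$V_h$ is $h$-substitutable.  Soundness for these zero sets is the hypothesis of
Lemma~\ref{lem:dim}.  So every characteristic sample $C$ satisfies
$|C|\ge\dim V_h\ge|C_h|$, with equality for $C=C_h$.  Each word costs $4$.
\end{proof}

\subsection{Observer size and the two extremal observers}
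\label{subsec:size}

The next two lemmas follow \cite[Section~3.3]{KuriyamaOFE}.  Safety of the
constructions now requires only a check of \eqref{eq:S}.

\begin{lemma}[Size bounds]
\label{lem:size}
Every safe observer $h$ of $R$ has $|\im h|\ge qm$.  If $\kappa_h<m$, then
$|\im h|\ge q(m+1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:S}, $|h(PA)|=qm$ and $|h(P)|=q$.  The number $|h(xA)|$ depends
only on $h(x)$.  It equals $m$ for $x\in P$.  It is at most $\kappa_h$ for
$x=pa\in PA$, because $xA\subseteq pF$.  So if $\kappa_h<m$, the sets $h(P)$
and $h(PA)$ are disjoint.
\end{proof}

\begin{lemma}[Extremal observers]
\label{lem:extremal}
There are safe observers of $R$ for which $(|\im h|,\kappa_h,\ifrag_h(R))$
equals $(qm,m,m)$ and $(q(m+1),1,1)$, respectively.
\end{lemma}

\begin{proof}
Let $n_0,\ldots,n_{m-1}$ be distinct elements of a finite monoid $N$ with
identity $e$.  Define $h:\Sigma^*\to(\mathbb Z_q,+)\times N$ by
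\[
 h(p_s)=(s,e),\qquad h(a_i)=(0,n_i),\qquad h(z_{s,i})=(1,n_0).
\]
The values $h(p_sa_i)=(s,n_i)$ are distinct, and the first coordinate is $0$ on
$F$ and $1$ on $Y$.  So \eqref{eq:S} holds, and $h$ is safe by
Lemma~\ref{lem:zero}.

For $N=(\mathbb Z_m,+)$ and $n_i=i$ we get $\kappa_h=m$.  For the
$(m+1)$-element monoid $N=\{e,n_0,\ldots,n_{m-1}\}$ with $n_in_j=n_0$ we get
$\kappa_h=1$.  In both cases Lemma~\ref{lem:size} forces $|\im h|=q|N|$.

It remains to check $\ifrag_h(R)\le\kappa_h$.  A word of $P\cup A\cup PA$ has a
context containing a letter of $Z$, and no other word fits that context, so it
is alone in its class.  The remaining internal words form $Z\cup F\cup Y$.  No
class meets two of these three sets, since their members differ in length or in
number of contexts.  Finally, $|h(Z)|=1$ and
$|h(Y)|=|\{n_in_0:0\le i<m\}|\le|h(F)|=\kappa_h$.
\end{proof}

\subsection{The two-point Pareto frontier}

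\begin{theorem}[Kuriyama's observer--fragmentation--exposure tradeoff]
\label{thm:main}
Let $m,q\ge2$, and let $h$ range over all safe observers of $R_{m,q}$.  The
componentwise minimal triples $(|\im h|,\kappa_h,\cd_h(R_{m,q}))$ are exactly
\[
 \boxed{
 \begin{aligned}
 P^-&=\bigl(qm,\ m,\ 4(m^2+2qm-m)\bigr),\\
 P^+&=\bigl(q(m+1),\ 1,\ 4(m^2+qm+q-1)\bigr).
 \end{aligned}}
\]
The same holds with $\ifrag_h(R_{m,q})$ in place of $\kappa_h$.
\end{theorem}

\begin{proof}
In either version, Lemma~\ref{lem:extremal} and Theorem~\ref{thm:cost} show
that both points are attained.  Their first two coordinates make them
incomparable.  By Lemma~\ref{lem:size}, Theorem~\ref{thm:cost}, and
$\ifrag_h(R)\ge\kappa_h\ge1$, the triple of any safe $h$ is componentwise at
least $P^-$ if $\kappa_h\ge m$, and at least $P^+$ if $\kappa_h<m$.
\end{proof}

\section{Learner independence and minimum samples}
\label{sec:consequences}

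Fix a safe observer $h$ of $R$.  Lemma~\ref{lem:zero} does not mention a
grammar, so it also constrains learners other than $\B_h$.

\begin{corollary}[Learner-independent exposure]
\label{cor:any}
Let $\A$ be a set-driven operator for which every $h$-substitutable subset of
$R$ has a characteristic sample.  Then every characteristic sample $C$ of $R$
for $\A$ satisfies
\[
 \boxed{|C|\ge qm+m^2+(q-1)\kappa_h.}
\]
\end{corollary}

\begin{proof}
Let $f\in V_h$ vanish on $C$, and put $L=f^{-1}(0)$.  By Lemma~\ref{lem:zero},
the finite language $L$ contains a characteristic sample of its own, so
$\Lang(\A(L))=L$.  Since $C\subseteq L\subseteq R$, also $\Lang(\A(L))=R$.
Thus $f=0$, and so $|C|\ge\dim V_h$.
\end{proof}

The operator $\B_h$ meets this hypothesis, because by soundness each
$h$-substitutable subset of $R$ is a characteristic sample of itself.  Hence
the frontier in Theorem~\ref{thm:main} is unchanged when the cost is minimized
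over all such operators.

We can also recover \cite[Lemma~3.12 and Corollary~3.15]{KuriyamaOFE}.  For a
fiber $T$ of $h|_F$ and a sample $K\subseteq R$, let $G_T(K)$ be the bipartite
graph on $P\cup T$ with an edge $\{p,c\}$ whenever $pc\in K$.

\begin{corollary}[Spanning-tree structure]
\label{cor:trees}
For $K\subseteq R$, we have $\Lang(\B_h(K))=R$ if and only if $W\subseteq K$
and every $G_T(K)$ is connected.  The minimum characteristic samples are
therefore the unions of $W$ with one spanning tree for each fiber.
\end{corollary}

\begin{proof}
Suppose $\Lang(\B_h(K))=R$.  By Lemmas~\ref{lem:sound} and~\ref{lem:zero}, no
nonzero member of $V_h$ vanishes on $K$.  The indicator function of each word
of $W$ lies in $V_h$, so $W\subseteq K$.  Let $U$ be the vertex set of a
component of $G_T(K)$.  Put $f(pc)=\mathbf 1_U(p)-\mathbf 1_U(c)$ on $PT$ and
$f=0$ elsewhere.  Then $f\in V_h$ vanishes on $K$, so $f=0$ and $U=P\cup T$.

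Conversely, assume the two conditions, and let $p\in P$ and $c\in T$.  Take a
path from $p$ to $c$ in $G_T(K)$, with first edge $\{p,d\}$.  Rules (R5) and
(R1) give $[p:\eps,d]\,[d:p,\eps]$.  Alternating (R2) and (R3) moves the second
state along the edges of the path to a state $[c:p',\eps]$.  So $pc$ is
generated, as are the sampled words of $W$, and soundness gives equality.  Both
conditions pass to supersets of $K$ in $R$, so they describe exactly the
characteristic samples.
\end{proof}

\section{Discussion}

The proof links the three resources as follows:
\[
 \boxed{\text{observer}\ \to\ \text{linear equations}\ \to\
        \text{substitutable zero sets}\ \to\ \text{sample size}.}
\]
Each additional fiber of $h|_F$ frees $q-1$ parameters in \eqref{eq:V}, and
each parameter requires one more example.  By Corollary~\ref{cor:any}, this
cost is a property of the class of $h$-substitutable languages, and a different
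choice of reconstruction rules cannot reduce it.

The appendix shows that the same dimension bound governs the coarse-observer
MCFG cost.  It does not explain the nonlocking rank-four samples of
\cite{KuriyamaOFE} that generate the full difference lattice, since no additive
invariant detects them.

\appendix

\section{Exact MCFG costs from letter counts}
\label{app:mcfg}

For $k,r\ge2$, let $X=X_{k,r}$ consist of the words
\[
 w_{\mathbf i}=a_{1,i_1}\cdots a_{r,i_r}\,b_{1,i_1}\cdots b_{r,i_r},
 \qquad \mathbf i\in\{1,\ldots,k\}^r,
\]
over an alphabet $\Sigma$ of $2rk$ distinct letters.  The observer
$h_{\rm idx}$ records every word of length at most $2r$ exactly and sends
longer words to an absorbing element.  The observer $h_{\rm slot}$ does the
same after erasing the second subscript of each letter.

The states $[\mathbf x]$ of the grammar $\widehat G_h(K)$ of
\cite{KuriyamaOFE} are the tuples of one or two nonempty disjoint factors of a
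sample word, listed from left to right.  It has four kinds of rules:
\begin{itemize}
\item start rules $\widehat S\to[w]$ for $w\in K$;
\item constant rules $[\mathbf x]\to\mathbf x$;
\item composition rules
 $[\mathbf x]\to\rho([\mathbf u_1],\ldots,[\mathbf u_n])$, one for each
 decomposition $\mathbf x=\rho(\mathbf u_1,\ldots,\mathbf u_n)$ of a sample
 occurrence whose template $\rho$ uses every child component exactly once and
 keeps the components of each child in order and nonadjacent;
\item unary rules $[\mathbf x]\to[\mathbf y]$ when $\mathbf x$ and $\mathbf y$
 have the same componentwise $h$-values and $E[\mathbf x],E[\mathbf y]\in K$
 for some tuple context $E$.
\end{itemize}
Let $\mcd_h(X)$ be the least total length of a characteristic sample of $X$ for
$\widehat G_h$.

A \emph{weight} is a morphism from $\Sigma^*$ to an abelian group.  The next
lemma applies the cancellation argument of
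\cite[Proposition~3.1]{KuriyamaMCFG} to derivations.  It replaces the
slot-by-slot increments of \cite[Section~5]{KuriyamaOFE}.

\begin{lemma}[Conservation of weights]
\label{lem:weight}
If $w\in\Lang(\widehat G_h(K))$, there is $w'\in K$ such that $h(w)=h(w')$ and
$\varphi(w)=\varphi(w')$ for every weight $\varphi$ that is constant on $K$.
\end{lemma}

\begin{proof}
Let the weight of a tuple be the sum of the weights of its components.  We show
by induction that every tuple derived from $[\mathbf x]$ has the same weight
and componentwise $h$-values as $\mathbf x$.  Constant rules are immediate.  In
a composition, the weight and $h$-values of the output are determined by $\rho$
and by those of the children, because each child component is used exactly
once.  In a unary rule the $h$-values agree, and cancelling the letters of $E$
from $\varphi(E[\mathbf x])=\varphi(E[\mathbf y])$ gives
$\varphi(\mathbf x)=\varphi(\mathbf y)$.  Take $w'$ from the start rule.
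\end{proof}

\begin{theorem}[Kuriyama's exponential observer gap]
\label{thm:mcfg}
For all $k,r\ge2$,
\[
 \boxed{\mcd_{h_{\rm idx}}(X)=2rk^r,
 \qquad \mcd_{h_{\rm slot}}(X)=2r[1+r(k-1)].}
\]
\end{theorem}

\begin{proof}
Let $K\subseteq X$.  Under $h_{\rm idx}$, Lemma~\ref{lem:weight} forces $w=w'$,
so the grammar generates exactly $K$.  The only characteristic sample is $X$,
which has $k^r$ words of length $2r$.

Under $h_{\rm slot}$, the lemma shows that a generated word has the form
$a_{1,i_1}\cdots a_{r,i_r}b_{1,i'_1}\cdots b_{r,i'_r}$.  Write $|w|_a$ for the
number of occurrences of $a$ in $w$.  The weights
$|w|_{a_{j,i}}-|w|_{b_{j,i}}$ vanish on $K$, so $i_j=i'_j$ for all $j$, and the
word lies in $X$.  By Lemma~\ref{lem:weight} again, Lemma~\ref{lem:dim} applies
to the space of rational-valued weights restricted to $X$.

As in \cite{KuriyamaOFE}, let $C$ consist of $w_{(1,\ldots,1)}$ and the
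$r(k-1)$ words obtained from it by changing one index.  The weights $|w|$ and
$|w|_{a_{j,i}}$, for $1\le j\le r$ and $2\le i\le k$, are linearly independent
on $C$: evaluate first at $w_{(1,\ldots,1)}$ and then at the other words.  So
every characteristic sample has at least $1+r(k-1)$ words.

If $C\subseteq K\subseteq X$, one composition rule splits $w_{(1,\ldots,1)}$
into the $r$ children $(a_{j,1},b_{j,1})$.  The other words of $C$ supply unary
rules from these children to every $(a_{j,i},b_{j,i})$, and constant rules
complete a derivation of any $w_{\mathbf i}$.  Thus $C$ is characteristic and
attains the bound.
\end{proof}

The lattice test of \cite[Section~5.3]{KuriyamaOFE} follows from the same
lemma.  Let $\Lambda(K)\subseteq\mathbb Z^\Sigma$ be generated by the
differences of the letter-count vectors of words in $K$.  Counting letters
modulo $\Lambda(K)$ is a weight that is constant on $K$.  If $K$ is
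characteristic, this weight is constant on $X$, so $\Lambda(K)=\Lambda(X)$.

\end{document}
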